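# Limits of smooth formation control for manipulator end-effectors with uncertain kinematics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much kinematic uncertainty is compatible with local exponential formation control of end-effectors. The arms are gravity-free, their Jacobians are affine in parameters from compact convex sets, and the controllers are time-invariant and at rest at the reference posture. Let $\mathcal M$ be the set of vectors of maximal minors of the admissible Jacobians. For at least four planar or seven spatial copies of an arm with one redundant joint, a Lipschitz controller exists if and only if $0\notin\mathcal M$. A continuously differentiable one exists if and only if $0\notin\operatorname{conv}\mathcal M$, even if it may be centralized, adaptive and of any order. Between these thresholds, every $C^{1,\alpha}$ controller with finite gain needs a worst-case time of order at least $\varepsilon^{-\alpha}$ to halve an error of size $\varepsilon$, and a distributed law attains this order. The gap can be infinite: for a four-joint arm that we construct, smooth controllers tolerate exactly the uncertainty radii below one, while Lipschitz controllers tolerate every radius.

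*Index Terms:* Formation control, redundant manipulators, uncertain Jacobian, fundamental limitations.

## I. Introduction

This paper concerns a team of manipulators whose end-effectors must form a rigid shape although the geometry of the arms is only partly known. We ask how large the uncertainty can be before smooth controllers can no longer make the shape error decay exponentially.

Wu, Jayawardhana, Garcia de Marina and Xu [1] approach the formation problem with virtual springs and joint damping. Building on approximate Jacobian control [2], they give a sufficient condition for exponential convergence, namely a small bound on the Jacobian mismatch. They then introduce an adaptive law to dispense with this bound, for which they state asymptotic convergence without a rate. All their laws are smooth. Later work treats underactuated arms [3]. It is natural to hope that a better smooth law would converge exponentially whenever all admissible Jacobians have full rank.

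For a single static plant, Blanchini, Fenu, Giordano and Pellegrino [4] showed that full rank on a polytope of Jacobians suffices for regulation by a nonsmooth min-max law, also under parasitic dynamics [5]. For linear integral control, determinant-sign conditions go back to Morari [6]. Nonlinear controllers are known to outperform linear ones for time-varying uncertainty [7] and for some compact families of discrete-time systems [8]. The example excluding linear controllers in [8] consists of two plants with opposite input signs. A conflict between smoothness and exponential convergence is also familiar for nonholonomic systems [9], whose linearizations are uncontrollable. The obstruction found here occurs for constant parameters in a convex family of fully actuated arms, none of which is singular.

Our first main result is a lower bound on the convergence time. It applies when enough arms have zero in the convex hull of their Jacobian minors. It covers centralized dynamic controllers and inertias that depend on the unknown parameters. The proof must also allow the formation to settle in any pose, which is why the number of arms enters.

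Our second main result is that the bound is sharp. A homogeneous modification of the virtual springs attains its order whenever no admissible Jacobian is singular. For copies of an arm with at most one redundant joint, a linear controller succeeds whenever the convex hull condition is absent. For such teams, of at least four arms in the plane or seven in space, this gives a complete classification.

Section II sets up the problem. Section III proves the lower bound and Section IV gives the matching controllers. Section V discusses the scope of the results, Section VI computes exact thresholds in 2D and 3D, and Section VII concludes.

## II. Preliminaries and Problem Formulation

*Notation.* Norms are Euclidean or induced, and $D^+$ is the upper right Dini derivative. For $J\in\mathbb R^{m\times n}$ with $n\ge m$, the vector $\mu(J)$ lists the $m\times m$ minors of $J$. Thus $\mu(J)=0$ exactly when $J$ loses rank, and the Cauchy–Binet formula reads $\det(JK)=\mu(J)^T\mu(K^T)$. For $0<\alpha\le1$, a map is $C^{1,\alpha}$ if its derivative is locally $\alpha$-Hölder. Every $C^2$ map is $C^{1,1}$.

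### A. Manipulator dynamics and kinematics

There are $N$ arms with $n$ joints each, working in $\mathbb R^m$, where $m\in\{2,3\}$ and $n\geq m$. Gravity is absent or exactly compensated. With joint coordinates measured from a reference posture and $\xi_i=\dot q_i$,

$$H_i(q_i,a_i)\dot\xi_i+C_i(q_i,\xi_i,a_i)\xi_i=u_i,\qquad x_i=x_i^*+d_i+h_i(q_i,a_i),\tag{1}$$

where $h_i(0,a_i)=0$. The points $x_i^*$ display the desired shape, and $d_i$ is a small unknown constant placement error. The unknown constant $a_i$ lies in a known compact convex set $\mathbb A_i$. The functions $H_i,C_i,h_i$ are smooth and have the following standard properties.

- **P1.** $c_{\min}I\le H_i\le c_{\max}I$ with $c_{\min}>0$.
- **P2.** $C_i$ is linear in $\xi_i$, and $\dot H_i=C_i+C_i^T$.
- **P3.** $J_i=\partial h_i/\partial q_i$ is affine in $a_i$.

Symbols without an index denote stacked vectors or block diagonal matrices. We put $\mathbb A=\prod_i\mathbb A_i$, $J_a=J(0,a)$, $H_a=H(0,a)$ and

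$$\mathcal M_i=\{\mu(J_i(0,a_i)):a_i\in\mathbb A_i\}.$$

Rotating the base of an arm does not change $\mathcal M_i$.

### B. Formation graph

An edge $k=(i,j)$ of the formation graph has error $e_k=\|x_i-x_j\|^2-\|x_i^*-x_j^*\|^2$. Let $R(x)=\partial e/\partial x$ and $\widehat e=R(x)^Te$. Arm $i$ can compute $\widehat e_i$ from the relative positions of its neighbors.

As in [1], the framework is infinitesimally and minimally rigid at $x^*$. That is, $R_*=R(x^*)$ has full row rank, and its kernel is the space of infinitesimal rigid motions, of dimension

$$\ell=m(m+1)/2.$$

Let $\sigma>0$ be the minimum of $\|R_*d\|$ over unit vectors $d\perp\ker R_*$.

### C. Robust end-effector formation problem

A *controller* is a system of any finite order, independent of $a$ and $d$, of the form

$$\dot\chi=f_c(x,q,\xi,\chi),\qquad u=h_c(x,q,\xi,\chi),\tag{2}$$

where $f_c,h_c$ are locally Lipschitz and vanish at $(x^*,0,0,0)$. It may use all absolute positions. It is *distributed* if each arm uses only its own states and the relative positions of its neighbors.

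**Definition 2.1.** Let $y=\operatorname{col}(q,\xi,\chi)$ and $\nu=\|y(0)\|+\|d\|$. A controller has *finite gain* if there are $c,r>0$ such that

$$\|y(t)\|\le c\nu\quad\text{for all }t\ge0,\ a\in\mathbb A,\ \nu\le r.\tag{3}$$

It is *exponential* if, in addition, $\|e(t)\|+\|\xi(t)\|\le c\nu\exp(-\lambda t)$ in the same range, for some $\lambda>0$.

**Definition 2.2.** The *halving time* $T(\varepsilon)\in[0,\infty]$ is the infimum of those $T\geq0$ with the following property. For all $a\in\mathbb A$ and all $d\perp\ker R_*$ with $\|d\|=\varepsilon$, the solution from $y(0)=0$ exists for all time and satisfies $\|e(t)\|\le\frac12\|e(0)\|$ for $t\ge T$.

For these initial conditions and small $\varepsilon$,

$$\|e(0)\|\ge\sigma\varepsilon/2.\tag{4}$$

Hence the halving time of an exponential controller stays bounded as $\varepsilon\to0$.

**Problem 2.1.** For each regularity class of controllers, determine the sets $\mathbb A_i$ that admit an exponential controller. When there is none, determine the best order of $T(\varepsilon)$.

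## III. A Lower Bound for Smooth Controllers

We first prove an algebraic fact about static linear feedback, and then apply it to time averages of the closed loop.

### A. An error that the feedback does not correct

**Lemma 3.1.** *Suppose that $0\in\operatorname{conv}\mathcal M_i$ for more than $\ell$ indices $i$. Let $P\in\mathbb R^{nN\times mN}$ and $Q\in\mathbb R^{nN\times nN}$ be such that $Q+PJ_a$ is invertible for all $a\in\mathbb A$. Then there are $a\in\mathbb A$, a nonzero $d\perp\ker R_*$ and $p\in\mathbb R^{nN}$ with*

$$(Q+PJ_a)p=-Pd,\qquad R_*J_ap=0.\tag{5}$$

In words, the feedback relation $Qp+P(d+J_ap)=0$ answers the deformation $d$ with a rigid motion.

*Proof of Lemma 3.1:* The matrix $[P\ \ Q]$ has full row rank, so its kernel has dimension $mN$. Let the columns of $\operatorname{col}(X,Y)$ be a basis of this kernel, so that $PX+QY=0$. Let $\Pi$ be the orthogonal projection onto $\ker R_*$, and define

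$$D(a)=\det(J_aY-\Pi X).$$

Let $\mathcal I$ be the set of indices in the hypothesis. Choose independent, finitely supported random parameters $a_i\in\mathbb A_i$ such that $\mathbb E\,\mu(J_i(0,a_i))=0$ for $i\in\mathcal I$.

Expand $D$ by multilinearity in its rows, taking each row either from $J_aY$ or from $-\Pi X$. A term with more than $\ell$ rows from $-\Pi X$ vanishes, since $\operatorname{rank}\Pi X\le\ell$. In any other term, some arm $i\in\mathcal I$ takes all its $m$ rows from $J_aY$. These rows form $J_i(0,a_i)Y_i$, where $Y_i$ is the $i$th block row of $Y$, and no other row depends on $a_i$. By Laplace expansion and Cauchy–Binet, the term is linear in $\mu(J_i(0,a_i))$, with coefficients independent of $a_i$. Its expectation is therefore zero.

Thus $\mathbb E D=0$. Since $\mathbb A$ is connected, $D(a)=0$ for some $a\in\mathbb A$. Choose $\tau\ne0$ with $J_aY\tau=\Pi X\tau$, and set

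$$p=Y\tau,\qquad d=(I-\Pi)X\tau.$$

Then $R_*J_ap=0$ and $X\tau=d+J_ap$, so $PX\tau+QY\tau=0$ gives (5). If $d$ were zero, (5) would give $p=0$. Then $X\tau=0$ and $Y\tau=0$, contradicting $\tau\ne0$. Q.E.D.

### B. Closed-loop system

**Theorem 3.1.** *Suppose that $0\in\operatorname{conv}\mathcal M_i$ for more than $\ell$ indices $i$, and let the controller (2) be $C^1$.*

*(a) If it has finite gain, then $T(\varepsilon)\to\infty$ as $\varepsilon\to0$. In particular, it is not exponential. If it is also $C^{1,\alpha}$, then $T(\varepsilon)\ge c_0\varepsilon^{-\alpha}$ for some $c_0>0$ and all small $\varepsilon$.*

*(b) If $H_a$ does not depend on $a$, then $T(\varepsilon)\to\infty$ under the weaker assumption that $y=0$ is Lyapunov stable for $d=0$ and each $a\in\mathbb A$.*

*Proof of Theorem 3.1:* The first three parts prove (a), and the fourth proves (b).

*Part 1.* We average the linearized system. Write the closed loop as $\dot y=F(y,d,a)$, where $F(0,0,a)=0$, and its linearization as

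$$\dot y^L=A_ay^L+B_ad.$$

For $s>0$ define $\langle g\rangle=s\int_0^\infty\exp(-st)g(t)\,dt$, so that $\langle\dot g\rangle=s(\langle g\rangle-g(0))$. We take $s\le1$ smaller than every positive eigenvalue of $\partial f_c/\partial\chi$ at $(x^*,0,0,0)$.

Consider a linearized solution of at most polynomial growth, with $q^L(0)=0$ and $\chi^L(0)=0$. Then $\langle\xi^L\rangle=s\langle q^L\rangle$, and the averaged controller equation can be solved for $\langle\chi^L\rangle$. Substitution gives

$$\langle u^L\rangle=-P\big(d+J_a\langle q^L\rangle\big)-Q\langle q^L\rangle,$$

where $P,Q$ depend on $s$ and on the controller, but not on $a$. Averaging $H_a\dot\xi^L=u^L$ yields

$$M_a\langle q^L\rangle=-Pd+sH_a\xi^L(0),\qquad M_a=s^2H_a+Q+PJ_a.\tag{6}$$

*Part 2.* We show that the inertia is negligible for small $s$. Differentiating the flow with respect to $(y(0),d)$ and using (3) gives

$$\|y^L(t)\|\le c(\|y^L(0)\|+\|d\|),\qquad\|\exp(A_at)\|\le c.\tag{7}$$

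Take $d=0$ and arbitrary $\xi^L(0)$ in (6). This shows that $M_a$ is onto, hence invertible, and that $s\|M_a^{-1}H_a\|\le c$. Therefore

$$Q+PJ_a=M_a(I-\Delta_a),\qquad\Delta_a=s^2M_a^{-1}H_a,\qquad\|\Delta_a\|\le cs.$$

For $cs\le1/2$, Lemma 3.1 applies. Take its $a,d,p$, scaled so that $\|d\|=\varepsilon$, and let $y^L(0)=0$. By (5) and (6), $\langle q^L\rangle=(I-\Delta_a)p$. Hence $\|p\|\le2c\varepsilon$ by (7), and

$$\|R_*J_a\langle q^L\rangle\|=\|R_*J_a\Delta_ap\|\le2c^2\|R_*J_a\|\,s\varepsilon.\tag{8}$$

*Part 3.* We return to the nonlinear system. Define

$$\omega(\varepsilon)=\varepsilon+\varepsilon^{-1}\sup\|F(y,d,a)-A_ay-B_ad\|,$$

with the supremum over $\|y\|\le c\varepsilon$, $\|d\|\le\varepsilon$ and $a\in\mathbb A$. By compactness of $\mathbb A$, $\omega(\varepsilon)\to0$. For a $C^{1,\alpha}$ controller, $\omega(\varepsilon)=O(\varepsilon^\alpha)$.

Let $y$ be the solution from $y(0)=0$ with the $a,d$ of Part 2. Variation of constants, (3) and (7) give $\|y(t)-y^L(t)\|\le c\varepsilon\omega t$. Thus $\|\langle y\rangle-\langle y^L\rangle\|\le c\varepsilon\omega/s$. By (3), we also have, uniformly in $t$ and $a$,

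$$e(t)=O(\varepsilon),\qquad e(t)-e(0)=R_*J_aq(t)+O(\varepsilon^2).$$

Combining these estimates with (8) and $\varepsilon\le\omega/s$ gives the first inequality below. Splitting the average at time $T(\varepsilon)$, which we may assume finite, gives the second:

$$\|\langle e\rangle-e(0)\|\le c_1\varepsilon\Big(s+\frac\omega s\Big),\qquad\|\langle e\rangle\|\le\tfrac12\|e(0)\|+c_1\varepsilon sT(\varepsilon).$$

Here $c_1$ is independent of $s$ and $\varepsilon$. By (4), for all small $s$ and $\varepsilon$,

$$\frac\sigma4\le c_1\Big(s+\frac{\omega(\varepsilon)}s+sT(\varepsilon)\Big).$$

Choose $s=16c_1\omega(\varepsilon)/\sigma$. For small $\varepsilon$ this choice is admissible and satisfies $c_1s\le\sigma/16$. We obtain

$$T(\varepsilon)\ge\frac{\sigma^2}{128\,c_1^2\,\omega(\varepsilon)},$$

which proves (a).

*Part 4.* Under the assumptions of (b), $A_a$ has no eigenvalue with positive real part. Linearized solutions thus grow at most polynomially, so (6) holds and $M_a$ is invertible as before. Apply Lemma 3.1 with $Q+s^2H_a$ in place of $Q$. For each small $s$ it gives $a$ and a unit vector $d\perp\ker R_*$ such that, from $y^L(0)=0$,

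$$\langle e^L\rangle=R_*d,\qquad e^L:=R_*(d+J_aq^L).$$

Suppose that $T(\varepsilon_k)<T_0$ along a sequence $\varepsilon_k\to0$. Divide the error produced by the offset $\varepsilon_kd$ by $\varepsilon_k$ and pass to the limit. This gives $\|e^L(t)\|\le\frac12\|R_*d\|$ for $t\ge T_0$. On $[0,T_0]$, compactness gives a bound $\|e^L\|\le c_2$ independent of $a$ and $d$. Hence $\sigma/2\le c_2sT_0$ for every small $s$, a contradiction. Q.E.D.

## IV. Control Designs That Meet the Bound

### A. Homogeneous virtual springs

The first design uses a descent direction common to all admissible Jacobians. This idea is due to [4]. Here we need a version with prescribed regularity that works through the dynamics (1).

Suppose that $0\notin\mathcal M_i$. Then there is a map $\kappa_i:\mathbb R^m\to\mathbb R^n$, positively homogeneous of degree one and smooth away from zero, such that

$$f^TJ_i(0,a_i)\kappa_i(f)>0\quad\text{for all }f\ne0,\ a_i\in\mathbb A_i.\tag{9}$$

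Indeed, for a unit vector $f$, the compact convex set $\{J_i(0,a_i)^Tf:a_i\in\mathbb A_i\}$ misses zero. Some vector therefore has positive inner product with all its elements, and the same vector works for nearby $f$. Combine these vectors by a smooth partition of unity on the sphere and extend homogeneously.

**Theorem 4.1.** *Suppose that $0\notin\mathcal M_i$ for all $i$, and let $\kappa_i$ be any maps as above. For $\alpha\in[0,1]$, $K_P>0$ and all sufficiently large $K_D$, the distributed law*

$$u_i=-K_P\|\widehat e_i\|^\alpha\kappa_i(\widehat e_i)-K_D\xi_i\tag{10}$$

*has finite gain. For $\alpha=0$ it is locally Lipschitz and exponential. For $\alpha>0$ it is $C^{1,\alpha}$, drives $(e,\xi)$ to zero for small $\nu$, and satisfies $T(\varepsilon)=O(\varepsilon^{-\alpha})$.*

*Proof of Theorem 4.1:* Let $k$ be the stack of the maps $f_i\mapsto\|f_i\|^\alpha\kappa_i(f_i)$. Away from zero, the derivative of each of these maps is smooth and homogeneous of degree $\alpha$. This gives the stated regularity.

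*Part 1.* We derive two differential inequalities. Let $v=(\xi^TH\xi)^{1/2}$. By (9), compactness and the full row rank of $R_*$, there are $r_0,\gamma>0$ such that

$$g^TR(x)J(q,a)\,k(R(x)^Tg)\ge\gamma\|g\|^{2+\alpha}\tag{11}$$

for all $g$, all $a\in\mathbb A$ and $\|q\|,\|d\|\le r_0$. We work in this region, with $v\le1$ and $K_D\ge1$. Constants in this part do not depend on $a$ or $K_D$.

Set $\bar e=e+K_D^{-1}RJH\xi$. Since $\dot e=RJ\xi$, equations (1) and (10) give

$$\dot{\bar e}=-\frac{K_P}{K_D}RJ\,k(\widehat e)+O(v^2/K_D).$$

Because $k$ is Lipschitz on bounded sets, $k(\widehat e)=k(R^T\bar e)+O(v/K_D)$. By P2, $\frac d{dt}\frac12v^2=-K_D\|\xi\|^2-K_P\xi^Tk(\widehat e)$. With (11) and P1, it follows that for some $c_3>0$,

$$\begin{aligned}D^+\|\bar e\|&\le-\frac{K_P\gamma}{K_D}\|\bar e\|^{1+\alpha}+\frac{c_3}{K_D}v,\\ D^+v&\le-\frac{K_D}{c_{\max}}v+c_3\|\bar e\|^{1+\alpha}+c_3v.\end{aligned}$$

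These also hold where $\bar e=0$ or $v=0$, since the respective Dini derivatives there are $\|\dot{\bar e}\|$ and $\|H^{1/2}\dot\xi\|$.

*Part 2.* Put $\theta=K_P\gamma/(2c_3)$ and $U=\|\bar e\|+\theta v/K_D$. Then

$$D^+U\le-\frac{K_P\gamma}{2K_D}\|\bar e\|^{1+\alpha}-\Big(\frac\theta{c_{\max}}-\frac{c_3(1+\theta)}{K_D}\Big)v.$$

Fix $K_D$ so large that the last bracket is positive. As $v\le1$, there is $\lambda>0$ with

$$D^+U\le-\lambda(U^{1+\alpha}+v).$$

Hence $U(t)+\lambda\int_0^tv\le U(0)=O(\nu)$, so $q$ and $\xi$ remain $O(\nu)$. For small $\nu$ the solution therefore never leaves the region of Part 1, and (3) holds.

Finally, $\|e\|+\|\xi\|=O(U)$. For $\alpha=0$ we have $U(t)\le U(0)\exp(-\lambda t)$. For $\alpha>0$ we have $U(t)\le(\alpha\lambda t)^{-1/\alpha}$, which with (4) gives $T(\varepsilon)=O(\varepsilon^{-\alpha})$. Q.E.D.

### B. Linear dynamic compensator

The second design applies when each arm can be restricted to $m$ fixed joint combinations without becoming singular. It approximates a fractional integrator, in the spirit of the gain-margin constructions of [10].

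**Theorem 4.2.** *Suppose that for each $i$ there is $K_i\in\mathbb R^{n\times m}$ such that $J_i(0,a_i)K_i$ is invertible for all $a_i\in\mathbb A_i$. Then there is a linear distributed exponential controller, which uses relative positions in commonly oriented frames.*

*Proof of Theorem 4.2:* Normalize $K_i$ so that $J_i(0,a_i)K_i=I$ for one value of $a_i$. By convexity, no admissible $J_i(0,a_i)K_i$ has an eigenvalue in $(-\infty,0]$. So the eigenvalues of all the matrices $-J_i(0,a_i)K_i$ form a compact set $\Omega$ disjoint from $[0,\infty)$.

Choose $\beta\in(0,1)$ such that the closed sector $|\arg z|\le\beta\pi/2$ has distance $\delta>0$ from $\Omega$. For $|z|\le1$, the binomial series gives

$$(1-z)^\beta=\sum_{k\ge1}b_k(1-z^k),\qquad b_k>0,\quad\sum_{k\ge1}b_k=1,$$

and these values lie in the sector.

Take a rooted spanning tree of the graph. The root uses $u_i=-\xi_i-q_i$. An arm $i$ with parent $j$ measures $\tilde z_i=x_i-x_j-(x_i^*-x_j^*)$ and uses

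$$\begin{gathered}u_i=-\xi_i-q_i+K_ir_i,\qquad\Lambda\sum_{k=1}^{\bar k}b_k(r_i-\chi_{ik})=-\tilde z_i,\\ \dot\chi_{ik}=\theta(\chi_{i,k-1}-\chi_{ik}),\quad k=1,\dots,\bar k,\qquad\chi_{i0}:=r_i.\end{gathered}$$

The second equation defines $r_i$. We require $\sum_{k\le\bar k}b_k\ge1/2$. The linearized network is block triangular along the tree, so it suffices to study one non-root arm with $\tilde z_i=J_i(0,a_i)q_i$. The parameters are chosen in three steps.

1. With $\chi_i$ frozen, the joint dynamics are an $O(1/\Lambda)$ perturbation of $H_i\ddot q_i+\dot q_i+q_i=\text{const}$, uniformly in $\bar k$. Choose $\Lambda$ so large that they are Hurwitz for all $a_i$.

2. Choose $\bar k$ with $2\Lambda\sum_{k>\bar k}b_k<\delta$. The reduced system, in the time $\theta t$, is obtained by setting $q_i=K_ir_i$. Suppose that it has an eigenvalue $s$ with $\operatorname{Re}s\ge0$, and put $z=1/(1+s)$. The eigenvector satisfies $\chi_{ik}=z^kr_i$ with $r_i\ne0$, so $\Lambda\sum_{k\le\bar k}b_k(1-z^k)\in\Omega$. But this number is at distance less than $\delta$ from $\Lambda(1-z)^\beta$, a contradiction. The reduced system is thus Hurwitz.

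3. A linear two-time-scale system with Hurwitz fast and reduced parts is Hurwitz for small $\theta>0$ [11, Ch. 2]. The threshold can be taken uniform over the compact parameter set. Choose $\theta$ below it.

By the implicit function theorem and compactness, the nonlinear loop has, for small $d$, an equilibrium of size $O(\|d\|)$. This equilibrium is locally exponentially stable, uniformly in $a$ and $d$. There $\chi_{ik}=r_i$, so every $\tilde z_i$ vanishes and $e=0$. Q.E.D.

### C. Exact thresholds

**Corollary 4.1.** *Let $N>\ell$ and $n\le m+1$, and suppose that all arms have the same set $\mathcal M_i=\mathcal M$.*

1. *If $0\notin\operatorname{conv}\mathcal M$, there is a linear distributed exponential controller.*
2. *If $0\in\operatorname{conv}\mathcal M$ but $0\notin\mathcal M$, there is a Lipschitz distributed exponential controller, but no $C^1$ exponential controller. Among $C^{1,\alpha}$ controllers with finite gain, the best order of $T(\varepsilon)$ is exactly $\varepsilon^{-\alpha}$.*
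3. *If $0\in\mathcal M$, no controller is exponential.*

*Proof of Corollary 4.1:* In case 1, some vector has positive inner product with all of $\mathcal M$. Since $n\le m+1$, it equals $\mu(K^T)$ for some $K$. Indeed, $\mu(K^T)$ is a determinant if $n=m$. If $n=m+1$, it is the generalized cross product of the columns of $K$, up to order and signs. By Cauchy–Binet, $\det(J_i(0,a_i)K)>0$, so Theorem 4.2 applies.

Case 2 follows from Theorems 3.1 and 4.1.

In case 3, choose $a$ so that every $J_i(0,a_i)$ loses rank. The range of $J_a$ has codimension at least $N>\ell$. Hence some unit vector $d_0=R_*^Tg$ is orthogonal to it. Take $d=\varepsilon d_0$ and $y(0)=0$. Under (3),

$$g^Te(t)=d_0^T(d+J_aq(t))+O(\varepsilon^2)=\varepsilon+O(\varepsilon^2)$$

uniformly in $t$. For small $\varepsilon$, the error does not tend to zero. Q.E.D.

## V. Further Discussion

In the absence of gravity, the approximate and adaptive Jacobian laws of [1] are smooth controllers of the form (2). Their state consists of the integrator and the deviation of the estimate from its initial guess. The derivative of this state is locally $O(\|e\|+\|\xi\|)$, so the exponential estimate of Definition 2.1 would by itself imply (3). Under the hypothesis of Theorem 3.1, no choice of gains or initial guess gives that estimate, and no smooth redesign of the form (2) is exponential. This does not contradict [1, Thm. 4.1], which is local in the estimation error and asserts no rate.

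The gap is caused by redundancy. If $n=m$, then $\mathcal M$ is an interval and case 2 of Corollary 4.1 cannot occur.

Theorem 3.1 uses only that $e$ is smooth, vanishes at $x^*$, and has a derivative with an $\ell$-dimensional kernel. It therefore also holds for displacement-based formations on connected graphs, with $\ell=m$.

The lower bound does not cover persistent probing, switching, or controllers that learn $a$ from a parameter-dependent gravity torque. Theorems 3.1, 4.1 and 4.2 hold for every $n\ge m$, but we do not claim that they exhaust all cases when $n>m+1$ or $N\le\ell$.

## VI. Examples

Both examples allow any dynamics satisfying P1 and P2. The arms are copies of one model with independently uncertain parameters, and we omit the arm index.

### A. End-effector formation in 2D

Consider $N\ge4$ planar arms with three revolute joints. At the reference posture, the link vectors $l_k\in\mathbb C$ satisfy

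$$|l_k-\mathrm e^{\mathrm i(k-1)\pi/3}|\le\rho,\qquad k=1,2,3.$$

This models errors in link lengths and encoder offsets.

**Proposition 6.1.** *A $C^1$ exponential controller exists if and only if $\rho<3/4$. A Lipschitz one exists if and only if $\rho<\sqrt3/2$.*

*Proof of Proposition 6.1:* The points $(p_1,p_2,p_3)=(l_1,l_3,-l_2)$ range over the discs of radius $\rho$ about the cube roots of unity. The Jacobian is $[\mathrm ip_1\ \ \mathrm ip_2\ \ \mathrm ip_3]$ times a fixed invertible matrix. Up to a fixed linear isomorphism, its vector of minors is therefore

$$\big(\det(p_1,p_2),\ \det(p_2,p_3),\ \det(p_3,p_1)\big).\tag{12}$$

This vector vanishes exactly when the points lie on a line through zero. Every such line is at distance at least $\sqrt3/2$ from one of the centers, and the real axis is within that distance of all three. So $0\in\mathcal M$ exactly when $\rho\ge\sqrt3/2$.

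The entries of (12) sum to twice the signed area of the triangle $p_1p_2p_3$. The triangle of centers has width $3/2$, so a collinear triple exists exactly when $\rho\ge3/4$. For smaller $\rho$ the sum stays positive, and $0\notin\operatorname{conv}\mathcal M$.

For $\rho\ge3/4$, take a collinear triple. The map $(p_1,p_2,p_3)\mapsto\mathrm e^{2\pi\mathrm i/3}(p_3,p_1,p_2)$ preserves admissibility and permutes the entries of (12) cyclically. The three resulting vectors sum to zero, so $0\in\operatorname{conv}\mathcal M$. Corollary 4.1 completes the proof. Q.E.D.

### B. End-effector formation in 3D

Consider $N\ge7$ spatial arms with four revolute joints. Each has two unknown lengths, combined into $a\in\mathbb C$ with $|a|\le\rho$. For $k=1,\dots,4$, let $\varphi_k=(k-1)\pi/4$ and

$$\begin{gathered}\mathbf t_k=(\cos\varphi_k,\sin\varphi_k,0),\quad\mathbf n_k=(-\sin\varphi_k,\cos\varphi_k,0),\quad\mathbf b=(0,0,1),\\ g_k=1+2\operatorname{Re}(\mathrm e^{-2\mathrm i\varphi_k}a),\qquad l_k=\operatorname{Im}(\mathrm e^{\mathrm i\varphi_k}a)-\sin3\varphi_k.\end{gathered}$$

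Place the origin at the end-effector in the reference posture. The $k$th joint axis has direction $\mathbf t_k$ and passes through $g_k\mathbf b-l_k\mathbf n_k$. The forward kinematics is the composition of the rotations about these axes, applied to the origin. It is affine in $a$, so P3 holds. The $k$th column of $J(0,a)$ is $g_k\mathbf n_k+l_k\mathbf b$.

**Proposition 6.2.** *A $C^1$ exponential controller exists if and only if $\rho<1$. In that range, (10) with $\alpha=0$, large $K_D$ and the nominal transposed Jacobian $\kappa(f)=J(0,0)^Tf$ is one. For every $\rho$, the law (10) with $\alpha=0$, the map (13) below and $K_D$ large enough (depending on $\rho$) is exponential.*

Thus, for these arms, no smooth controller tolerates a larger radius than a fixed approximate Jacobian does, while Lipschitz controllers tolerate all radii.

*Proof of Proposition 6.2:* For $f\in\mathbb R^3$ write $w=f_1+\mathrm if_2$. Define the real-linear map $L:\mathbb C^2\to\mathbb R^4$ by

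$$L(\zeta_1,\zeta_2)_k=\operatorname{Im}(\mathrm e^{\mathrm i\varphi_k}\zeta_1+\mathrm e^{-3\mathrm i\varphi_k}\zeta_2),$$

and set

$$\kappa(f)=\|f\|^{-2}L\big(f_3w^2-\|f\|^2\bar w,\ f_3^3+w^3\big),\qquad\kappa(0)=0,\tag{13}$$

$$\eta(a)=L\big(\mathrm i(a+|a|^2a-\bar a^2),\ -\mathrm i(1+a^3)\big).$$

The Appendix shows that $L$ is invertible and that, for all $a\in\mathbb C$ and $f\ne0$,

$$f^TJ(0,a)J(0,0)^Tf=2\|f\|^2-2\operatorname{Re}(\bar w^2a),\tag{14}$$

$$f^TJ(0,a)\kappa(f)=2\big(|w|^4+|w|^2f_3^2+f_3^4\big)/\|f\|^2,\tag{15}$$

$$J(0,a)\eta(a)=0.\tag{16}$$

The right side of (14) is positive for $|a|<1$, and that of (15) is positive for every $a$. Both existence claims follow from Theorem 4.1.

Now let $\rho\ge1$. If $a^3\ne-1$, then $\eta(a)\ne0$. If $a^3=-1$, then $\eta(a)=L(3\mathrm ia,0)\ne0$, and these three vectors sum to zero. Since the disc is connected, every linear functional on $\mathbb R^4$ vanishes at some $\eta(a)$ with $|a|\le1$.

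Consequently the range of every $K\in\mathbb R^{4\times3}$ of rank three contains some $\eta(a)$, and then $J(0,a)K$ is singular by (16). The argument for case 1 of Corollary 4.1 now forces $0\in\operatorname{conv}\mathcal M$, so Theorem 3.1 applies. Q.E.D.

## VII. Conclusion

For at least four planar or seven spatial copies of a gravity-free arm with one redundant joint, we have determined which convex kinematic uncertainties admit exponential controllers of the form (2). Lipschitz controllers are limited only by singularities. Continuously differentiable controllers are limited by the convex hull of the Jacobian minors, and between the two limits the best finite-gain $C^{1,1}$ controllers have halving time of order $1/\varepsilon$. Within this class, a bound on the Jacobian mismatch cannot in general be removed while keeping both smoothness and exponential convergence.

## Appendix

### A. Factorization of the spatial Jacobian

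Define $W_af=(f_3a+w\bar a-\bar w,\ wa+f_3)\in\mathbb C^2$. Write $w=\mathrm e^{\mathrm i\varphi_k}w'$, so that $\operatorname{Im}w'=\mathbf n_k^Tf$. Then

$$\begin{aligned}(LW_af)_k&=\operatorname{Im}\big[2\operatorname{Re}(\mathrm e^{-2\mathrm i\varphi_k}a)\,w'-\bar w'+f_3(\mathrm e^{\mathrm i\varphi_k}a+\mathrm e^{-3\mathrm i\varphi_k})\big]\\&=g_k\,\mathbf n_k^Tf+l_kf_3.\end{aligned}$$

Hence $J(0,a)^T=LW_a$. Rows $j$ and $k$ of the real $4\times4$ matrix $L$ have inner product $\cos(\varphi_j-\varphi_k)+\cos3(\varphi_j-\varphi_k)$. This is $2$ for $j=k$ and $0$ otherwise, so $L^TL=2I$. For $\zeta\in\mathbb C^2$ we obtain

$$\tfrac12f^TJ(0,a)L\zeta=\operatorname{Re}\big[(\bar\zeta_1f_3+\zeta_1\bar w+\bar\zeta_2w)a\big]+\operatorname{Re}(\zeta_2f_3-\zeta_1w).\tag{17}$$

### B. Verification of (14)–(16)

For (14), take $\zeta=W_0f=(-\bar w,f_3)$. The coefficient of $a$ in (17) is $-\bar w^2$, and the last term is $\|f\|^2$.

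For (15), take $\zeta=(f_3w^2-\|f\|^2\bar w,\ f_3^3+w^3)$. Since $\|f\|^2=|w|^2+f_3^2$, the coefficient of $a$ is

$$(f_3^2\bar w^2-\|f\|^2f_3w)+(f_3|w|^2w-\|f\|^2\bar w^2)+(f_3^3w+|w|^2\bar w^2)=0.$$

The last term is $f_3^4+\|f\|^2|w|^2$.

For (16), regroup the right side of (17) as

$$f_3\operatorname{Re}(\bar\zeta_1a+\bar\zeta_2)+\operatorname{Re}\big[w(\bar\zeta_1\bar a-\zeta_1+\bar\zeta_2a)\big].$$

With $\zeta_1=\mathrm i(a+|a|^2a-\bar a^2)$ and $\zeta_2=-\mathrm i(1+a^3)$, the number

$$\bar\zeta_1a+\bar\zeta_2=\mathrm i(1-|a|^2-|a|^4+a^3+\bar a^3)$$

is purely imaginary. Moreover,

$$\bar\zeta_1\bar a-\zeta_1+\bar\zeta_2a=\mathrm i\big[(|a|^2a-\bar a^2-|a|^2\bar a^2)-(a+|a|^2a-\bar a^2)+(a+|a|^2\bar a^2)\big]=0.$$

So (17) vanishes for every $f$, which proves (16).
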